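# Perishable Inventory Makes Semiparametric Contextual Pricing Easier: Minimax Regret without Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual pricing with binary feedback when the valuation is $\mu_*(x)+\xi$ and both the utility $\mu_*$ and the $\beta$-smooth noise tail are unknown. With unlimited supply, Fan et al. (2026) showed that the minimax regret exponent is $(2\beta-1)/(4\beta-3)$, and they named inventory constraints as an open direction. We determine the minimax regret in the Gallego–van Ryzin model, where a fixed stock perishes at the end of each of $T$ seasons. For linear utility in fixed dimension it is $\Theta(T^{3/(2\beta+1)})$, for every stock level, arrival rate and context distribution. The constraint therefore lowers the exponent for every $\beta>2$, and takes it below $1/2$ for $\beta>5/2$. The rate is attained by a greedy policy, $\mathsf{GLIDE}$, which learns from the markdowns that the deadline already calls for. An unknown utility adds only its regression cost: $d\log T$ in dimension $d$, and the optimal $T^{d/(2\gamma+d)}$ for $\gamma$-Hölder utility. These bounds follow from a reduction of inventory-constrained pricing to online prediction that holds for general classes of regular demand models.

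## 1 Introduction

The best price depends on the slope of the demand curve, and a slope cannot be measured at a single price. A seller who does not know demand must therefore experiment. Over $T$ customers this costs at least order $\sqrt T$, even for linear demand (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014).

In the semiparametric model, a customer with context $x$ has valuation $\mu_*(x)+\xi$. She buys at price $p$ with probability
$$D_*(x,p)=g_*(p-\mu_*(x)),\tag{1}$$
where $g_*$ is the unknown tail function of $\xi$. For $\beta$-smooth $g_*$ and strongly unimodal revenue, Fan et al. (2026) identified the optimal regret rate $T^{(2\beta-1)/(4\beta-3)}$. Their hard instances perturb $g_*$ by bumps that vanish exactly where the optimal policy operates. The bumps change the slope there, but only costly deviations can detect them.

That construction needs the optimal policy to use isolated prices. A seller of seats, rooms or tickets does not behave this way. Between sales, her optimal price falls continuously as the deadline approaches (Gallego and van Ryzin 1994). A bump cannot vanish along a whole markdown path and still change the slope on it. We show that this observation changes the minimax rate and makes experimentation unnecessary.

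There are three obstacles. First, the data come from the learned policy, whose opportunity costs are themselves estimated. Second, markdowns are uneven: prices linger near the deadline, may sit at a cap, and reach high levels only rarely. Third, estimating the utility from uniformly random prices costs order $\sqrt T$, which can now exceed the target rate.

### 1.1 Our contributions

**A reduction to prediction with no exploration.** $\mathsf{GLIDE}$ (*greedy learning from inventory-driven price paths*) prices greedily from any randomized demand forecaster. If the forecaster has cumulative squared error $\mathcal C\ge1$ and the demand curves are $\beta$-smooth, its regret against the optimal dynamic policy is $O(T^{1/\beta}\mathcal C^{1-1/\beta})$ (Theorem 1). The policy knows neither the arrival rate nor the context distribution.

**Optimal rates for the semiparametric model.** A two-level forecaster makes the costs of learning $g_*$ and $\mu_*$ add (Theorem 2), and Theorem 3 gives the lower bounds. In Table 1, $a=\frac{2\beta-1}{4\beta-3}$ and $b=\frac3{2\beta+1}$.

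| Utility | Unlimited supply (Fan et al. 2026) | Perishable stock, upper bound | Perishable stock, lower bound |
|---|---|---|---|
| Linear | $\tilde O(T^a+\sqrt{dT})$ | $O(T^b+d\log T)$ | $\Omega(T^b+d)$ |
| $s$-sparse | $\tilde O(T^a+s\sqrt T)$ | $O(T^b+s\log(dT))$ | $\Omega(T^b+s)$ |
| $\gamma$-Hölder | $\tilde O(T^a+T^{\frac{2\gamma+d}{4\gamma+d}})$ | $O(T^b+T^{\frac d{2\gamma+d}})$ | $\Omega(T^b+T^{\frac d{2\gamma+d}})$ |

*Table 1. Regret rates. The first two lower bounds assume $d\le T$ and $s\le T$, respectively. With unlimited supply, Fan et al. prove that the term $T^a$ is necessary.*

Our upper bounds and the lower bound $T^b$ hold for every context distribution. Without contexts, unlimited supply allows regret $\tilde O(\sqrt T)$ (Kleinberg and Leighton 2003). In that case scarcity hurts for $\beta<5/2$ and helps for $\beta>5/2$.

**General demand classes.** The reduction also gives the minimax rate for fully nonparametric contextual demand, regret $O(d\log T)$ for contextual linear demand, and adaptation to unknown $\beta$ (Section 5).

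### 1.2 Related works

For model (1) with unlimited supply, the result of Fan et al. (2026) follows work of Fan, Guo and Yu (2024) and Wang and Chen (2025). Without unimodality, the exponent is $(\beta+1)/(2\beta+1)$ for smooth noise (Gong et al. 2026) and $2/3$ for arbitrary bounded noise (Xu and Wang 2026). Zou et al. (2026) learn the price map in systems whose state is driven by purchases, using separate calibration periods.

Two earlier works are closest to ours. Den Boer and Zwart (2015) discovered that finite inventory produces *endogenous learning*. They proved $O(\log^2T)$ regret over repeated seasons for parametric demand without contexts, in discrete time. Proposition 1 shows that the finitely many prices of such a model cannot beat $\sqrt T$ for nonparametric demand. Chai et al. (2026) obtain the exponent $\max\{1/2,3/(2\beta+1)\}$ with unlimited supply, when diverse features spread out the greedy prices. We need no diversity, and our rate has no $\sqrt T$ floor.

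A different regime has one season whose stock and traffic both grow (Besbes and Zeevi 2009, Wang et al. 2014). There the optimal regret is the square root of market size, up to logarithms.

Several of our tools are borrowed. Foster and Rakhlin (2020) reduce contextual bandits to online regression with forced exploration, at regret of order $\sqrt{T\mathcal C}$. Centering a regressor to remove a nuisance goes back to Robinson (1988), and Krishnamurthy et al. (2018) use it in bandits. We apply it locally in price, with arrival times supplying the randomness. The exponential-weights arguments are standard (Ghosal et al. 2000, Zhang 2006), as is Assouad's method (Tsybakov 2009).

*Organization.* Section 2 sets up the model, and Section 3 presents the reduction. Section 4 treats model (1), Section 5 treats other classes, and Section 6 concludes. The remaining proofs are in the appendices.

*Notation.* Constants hidden in $\lesssim$ and $\asymp$ depend only on the parameters $B,\Lambda,\sigma,L,I,\mathcal U$ below and on an upper bound for $\beta$. For Hölder classes on $[0,1]^d$, and in Corollary 3, they may also depend on $d$ and $\gamma$. For a function class $\mathcal F$, let $N(\mathcal F,\varepsilon)$ be the size of a smallest sup-norm $\varepsilon$-net contained in $\mathcal F$, and put
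$$\mathcal C_T(\mathcal F)=\inf_{\varepsilon>0}\{1+\log N(\mathcal F,\varepsilon)+T\varepsilon^2\}.$$
Any subset of a $\beta$-Hölder ball on a $d$-dimensional box has $\log N\le C\varepsilon^{-d/\beta}$, with $C$ locally bounded in $\beta$ (Kolmogorov and Tikhomirov 1961).

## 2 Problem formulation and assumptions

### 2.1 Dynamic pricing with perishable inventory

There are $T$ seasons of unit length, and $\tau\in[0,1]$ denotes the time to go. Each season starts with $B\ge1$ units, and unsold units perish. Customers arrive as a Poisson process of rate $\Lambda>0$, with i.i.d. contexts from a law $\nu$. While stock remains, the seller sees the context $x$ and posts a price $p\in I=[\underline p,\bar p]\subset[0,1]$. She then observes whether the customer buys, which happens independently with probability $D_*(x,p)$. Arrivals and contexts remain visible after a stock-out.

The seller does not know $(\Lambda,\nu,D_*)$. Let $\mathrm{OPT}$ be the largest expected revenue in one season of a nonanticipating seller who knows them, and define
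$$\mathrm{Regret}(T)=T\cdot\mathrm{OPT}-\mathbb E[\text{total revenue}].$$
The expected number of customers is $\Lambda T$, so exponents in $T$ are comparable with those for unlimited supply.

### 2.2 Smoothness and revenue curvature

Primes denote derivatives in price, and we omit $x$ when it is fixed. The *virtual value* of a demand model $D$ is $\phi_D(p)=p+D(p)/D'(p)$.

**Assumption A (Regularity).** For fixed $\sigma,L>0$, call $D$ *admissible* if for every $x$:

1. $\sigma\le D\le1-\sigma$, $\ \sigma\le-D'\le L$, and $D'$ is $L$-Lipschitz on $I$;
2. $\phi_D(q)-\phi_D(p)\ge\sigma(q-p)$ for $q\ge p$;
3. $\phi_D(\underline p)\le-\sigma$ and $\phi_D(\bar p)\ge\sigma$.

We assume throughout that $D_*$ is admissible.

For $\beta\ge2$, let $m=\lceil\beta\rceil-1$. Let $[f]_\beta\in[0,\infty]$ be the $(\beta-m)$-Hölder constant of the $m$th price derivative of $f$, maximized over $x$.

**Assumption B (Smoothness).** Call $D$ *$\beta$-smooth* if $[D]_\beta\le L$ and its price derivatives of orders $1,\dots,m$ are bounded by $L$. We assume that $D_*$ is $\beta$-smooth.

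Assumption A is the usual condition of a positive density and an increasing virtual value (Fan et al. 2026, Appendix A). It is stronger than strong unimodality, but this does not explain our faster rate. On $I=[1/4,3/4]$, which contains their optimal prices, the hard instances of Fan et al. are small smooth perturbations of linear demand. They are admissible for suitable $\sigma$ and $L$. So with unlimited supply, the lower bound $T^{(2\beta-1)/(4\beta-3)}$ holds within our class.

For an opportunity cost $c$, define
$$\psi_D(c)=\max_{p\in I}(p-c)D(p),\qquad \Delta_D(c,p)=\psi_D(c)-(p-c)D(p).$$
A subscript $*$ refers to $D_*$. The function $\psi_D$ has slopes in $[-1,-\sigma]$, and $\psi_D(\bar p)=0$.

The profit $(p-c)D(p)$ has derivative $|D'(p)|(c-\phi_D(p))$. For $c\ge0$, its maximizer $p_D(c)$ is therefore $\phi_D^{-1}(c)$ if $c\le\phi_D(\bar p)$, and $\bar p$ otherwise. Since $\phi_D$ is Lipschitz with constant $1/\kappa_0:=2+L/\sigma^2$, for $c'\ge c\ge0$ we have
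$$\min\{\bar p,\,p_D(c)+\kappa_0(c'-c)\}\le p_D(c')\le p_D(c)+\frac{c'-c}\sigma,\qquad p_D(0)\le\bar p-\kappa_0\sigma.\tag{2}$$
Define the first-order residual by $\delta_D(c,p)=|\phi_D(p)-c|$ for $p<\bar p$, and $\delta_D(c,\bar p)=(\phi_D(\bar p)-c)_+$.

**Lemma 1.** For admissible $D$, $p\in I$ and $c,c'\in[0,1]$,
$$(p-p_D(c))^2\lesssim\Delta_D(c,p)\lesssim\delta_D(c,p)^2,\qquad \Delta_D(c',p)\lesssim\Delta_D(c,p)+(c'-c)^2.$$

### 2.3 Bid prices

Let $\Psi$ be a nonnegative mixture, of total mass $\lambda$, of functions $\psi_D(x,\cdot)$ with $D$ admissible. Its *bid prices* solve
$$\dot c_n(\tau)=\Psi(c_n(\tau))-\Psi(c_{n-1}(\tau)),\qquad c_n(0)=0\quad(1\le n\le B),\qquad c_0\equiv\bar p.\tag{3}$$

**Lemma 2.** We have $0\le c_B\le\dots\le c_1\le\bar p$. If $\lambda\in[\Lambda/2,2\Lambda]$, then $\dot c_n(\tau)\asymp\tau^{n-1}$.

From now on, $c_n$ denotes the true bid price, obtained from $\Psi_*=\Lambda\int\psi_*(x,\cdot)\,\nu(dx)$. Let $S(\tau)$ be the stock at time to go $\tau$, and put $w_n(\tau)=(1-\tau)^{B-n}$.

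**Lemma 3.** Under any policy, conditionally on earlier seasons, the regret of a season equals
$$\mathbb E\sum_i\Delta_*\big(x_i,c_{n_i}(\tau_i),p_i\big).$$
The sum is over customers who find stock $n_i\ge1$. Moreover, $\mathbb P(S(\tau)=n)\asymp w_n(\tau)$ for $1\le n\le B$.

## 3 $\mathsf{GLIDE}$ under a forecaster interface

### 3.1 The policy

A *forecaster* uses the seasons before $k$ to produce a finitely supported distribution $\rho_k$ on admissible models. Write $\langle\cdot\rangle_k$ for the average over $D\sim\rho_k$, and $\mathbb E_k$ for expectation given the earlier seasons.

**Algorithm 1 ($\mathsf{GLIDE}$).** In season $k$:

1. Let $P_k(x,c)$ be the lower median of $p_D(x,c)$ under $\rho_k$, and let $\psi_k(x,c)=\langle\psi_D(x,c)\rangle_k$.
2. Set $\hat\Psi_1=0$. For $k\ge2$, set
$$\hat\Psi_k(c)=\frac1{k-1}\sum_{l<k}\ \sum_{x\text{ arriving in season }l}\psi_l(x,c).$$
3. Solve (3) with $\hat\Psi_k$ to obtain bid prices $\hat c_{k,n}$.
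4. At context $x$, stock $n$ and time to go $\tau$, post $P_k(x,\hat c_{k,n}(\tau))$.

The lower median preserves pointwise order and commutes with continuous nondecreasing maps. Hence $P_k(x,\cdot)$ satisfies (2). Together with Lemma 2, this makes the policy mark prices down even when its forecasts are wrong.

### 3.2 Forecast errors

Our forecasters need only one purchase outcome per season. Call the last customer of season $k$ the *probe* if she finds positive stock, and let $\chi_k$ indicate that a probe exists. Let $x_k,n_k,p_k,y_k$ be her context, stock, price and purchase indicator. Let $a_k$ be the time to go of the preceding arrival, with $a_k=1$ if there is none.

Given the earlier seasons and $\chi_k=1$, the context $x_k\sim\nu$ is independent of $(n_k,a_k)$. Given also $(x_k,n_k,a_k)$, the Poisson property makes the probe's time to go uniform on $(0,a_k)$.

Split $I$ into bins of equal length $h$, and let $J_k$ be the bin containing $p_k$. For a function $f(x,p)$ chosen before season $k$, define its centered value
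$$\tilde f=f(x_k,p_k)-\mathbb E_k[f(x_k,p_k)\mid x_k,n_k,a_k,J_k].$$
The subtracted term is an average along the seller's own price path, so she can compute it. With $e_D=D-D_*$, set
$$\mathrm{err}_k=\mathbb E_k\big[\chi_k\langle e_D(x_k,p_k)^2\rangle_k\big],\qquad \mathrm{osc}_k=\mathbb E_k\big[\chi_k\langle\tilde e_D^{\,2}\rangle_k\big],\qquad \mathrm{bias}_k=\big\langle\min\{1,[e_D]_\beta^2h^{2\beta-2}\}\big\rangle_k.$$
We always have $\mathrm{osc}_k\le\mathrm{err}_k$. If the forecasts are $\beta$-smooth, then $\mathrm{bias}_k\lesssim h^{2\beta-2}$.

### 3.3 Markdown coverage and bid-price stability

Let $G_k$ be the event that $k\ge2$ and the average number of arrivals in the earlier seasons lies in $[\Lambda/2,2\Lambda]$. Chebyshev's inequality gives $\sum_{k\le T}\mathbb P(G_k^c)\lesssim\log(eT)$. The combined pricing and valuation error at cost $c$ is
$$\ell_k(x,c)=\Delta_*(x,c,P_k(x,c))+(\psi_k(x,c)-\psi_*(x,c))^2.$$

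This error depends on the slope of demand. The next lemma, which is the main step, bounds it by errors in predicted purchase probabilities at the posted prices.

**Lemma 4 (Markdown coverage).** There is $h_0\asymp1$ such that for $h\le h_0$ and every $n$, on $G_k$,
$$\iint w_n(\tau)\,\ell_k(x,\hat c_{k,n}(\tau))\,d\tau\,\nu(dx)\lesssim\mathrm{err}_k+h^{-2}\mathrm{osc}_k+\mathrm{bias}_k.$$

To control the estimated bid prices, define
$$E_n(\tau)=\sum_{k\le T}\mathbb E\big[1_{G_k}(\hat c_{k,n}(\tau)-c_n(\tau))^2\big],\qquad F_n(\tau)=\sum_{k\le T}\mathbb E\Big[1_{G_k}\int\ell_k(x,\hat c_{k,n}(\tau))\,\nu(dx)\Big].$$

**Lemma 5 (Stability).** $\displaystyle\sum_{n=1}^B\int_0^1w_nE_n\lesssim\sum_{n=1}^B\int_0^1w_nF_n+\log(eT)$.

### 3.4 Conditional regret guarantee

**Theorem 1 (Pricing reduces to prediction).** For every forecaster, every $\beta\ge2$ and every bin length $h\le h_0$, $\mathsf{GLIDE}$ satisfies
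$$\mathrm{Regret}(T)\lesssim\sum_{k\le T}\mathbb E\big[\mathrm{err}_k+h^{-2}\mathrm{osc}_k+\mathrm{bias}_k\big]+\log(eT).$$

*Proof.* A season has regret at most $B$, so the events $G_k^c$ contribute $O(\log(eT))$. By Lemma 1,
$$\Delta_*\big(x,c_n(\tau),P_k(x,\hat c_{k,n}(\tau))\big)\lesssim\ell_k(x,\hat c_{k,n}(\tau))+(\hat c_{k,n}(\tau)-c_n(\tau))^2.$$
By Lemma 3, the events $G_k$ therefore contribute $O(\sum_n\int w_n(E_n+F_n))$. Apply Lemma 5 and then Lemma 4. ∎

## 4 The semiparametric model: two-level forecasting and minimax optimality

Let $\mathcal U$ be a compact interval with midpoint $u_0$. Let $\mathcal G_\beta$ be the set of functions $g$ on $I-\mathcal U$ such that $p\mapsto g(p-u)$ is admissible and $\beta$-smooth for every $u\in\mathcal U$. We assume (1) with $g_*\in\mathcal G_\beta$ and $\mu_*\in\mathcal F$, where $\mathcal F$ is a known class of maps into $\mathcal U$.

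### 4.1 Construction of the forecaster

Consider finitely many experts with prior $\pi_1$. Before season $k$, expert $i$ proposes an admissible model $D_{k,i}$, with error $e_{k,i}=D_{k,i}-D_*$. For $\alpha_1,\alpha_2\in[0,1]$, the rule $\mathrm{EW}(\alpha_1,\alpha_2)$ is
$$\pi_{k+1}(i)\propto\pi_k(i)\exp\Big\{-\frac{\chi_k}{64}\Big[\alpha_1\big(y_k-D_{k,i}(x_k,p_k)\big)^2+\alpha_2\big(y_k-\tilde D_{k,i}\big)^2\Big]\Big\}.$$

**Lemma 6.** Let $R_k(i)=\mathbb E_k\big[\chi_k\big(\alpha_1e_{k,i}(x_k,p_k)^2+\alpha_2\tilde e_{k,i}^{\,2}\big)\big]$. Whatever forecaster drives $\mathsf{GLIDE}$, for every expert $i_0$,
$$\sum_k\mathbb E\sum_i\pi_k(i)R_k(i)\le128\log\frac1{\pi_1(i_0)}+2\sum_k\mathbb ER_k(i_0).$$

Aggregating all pairs $(g,\mu)$ at once would multiply the complexity of $\mathcal F$ by $h^{-2}$ in Theorem 1. However, a utility error changes demand by a nearly constant amount within a bin, and centering removes that constant. The following forecaster uses this fact.

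**Algorithm 2 (Two-level forecaster).** Set $h=|I|/\lceil T^{1/(2\beta+1)}\rceil$. Take a smallest $h^\beta$-net $\mathcal G^\circ\subset\mathcal G_\beta$, and an $\varepsilon$-net $\mathcal F^\circ\subset\mathcal F$ with $\log|\mathcal F^\circ|+T\varepsilon^2\le\mathcal C_T(\mathcal F)$. All priors are uniform.

1. For each $g\in\mathcal G^\circ$, run $\mathrm{EW}(1,0)$ over the models $g(p-\mu(x))$ with $\mu\in\mathcal F^\circ$. Let $\hat\mu_{k,g}$ be the weighted mean of $\mu$.
2. Run $\mathrm{EW}(h^2,1)$ over $g\in\mathcal G^\circ$, where expert $g$ proposes $g(p-\hat\mu_{k,g}(x))$. Its weights define $\rho_k$.

**Theorem 2 (Upper bound).** For every $B$, $\Lambda$, $\nu$ and $\mathcal F$, $\mathsf{GLIDE}$ with Algorithm 2 satisfies
$$\mathrm{Regret}(T)\lesssim T^{\frac3{2\beta+1}}+\mathcal C_T(\mathcal F).$$

*Proof.* If $h>h_0$, then $T\lesssim1$ and the claim is trivial. Otherwise choose $g\in\mathcal G^\circ$ within $h^\beta$ of $g_*$, and let $\zeta_k=\hat\mu_{k,g}(x_k)-\mu_*(x_k)$. For any $\mu$,
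$$|g(p-\mu(x))-D_*(x,p)|\ge\sigma|\mu(x)-\mu_*(x)|-h^\beta.$$
Some $\mu\in\mathcal F^\circ$ makes the left side at most $L\varepsilon+h^\beta$ everywhere. Lemma 6 for step 1 and Jensen's inequality thus give
$$\sum_k\mathbb E[\chi_k\zeta_k^2]\lesssim\mathcal C_T(\mathcal F)+Th^{2\beta}.\tag{4}$$

The error of expert $g$ in step 2 is
$$e_{k,g}=(g-g_*)(p-\hat\mu_{k,g})+\big[g_*(p-\hat\mu_{k,g})-g_*(p-\mu_*)\big].$$
At $x_k$, both the bracket and its price derivative are at most $L|\zeta_k|$ in absolute value. Hence
$$|e_{k,g}(x_k,p_k)|\le h^\beta+L|\zeta_k|,\qquad|\tilde e_{k,g}|\le2h^\beta+Lh|\zeta_k|.$$
Since $\log|\mathcal G^\circ|\lesssim1/h$, Lemma 6 for step 2 and (4) yield
$$\sum_k\mathbb E[h^2\mathrm{err}_k+\mathrm{osc}_k]\lesssim h^{-1}+Th^{2\beta}+h^2\mathcal C_T(\mathcal F).$$
By Theorem 1, the regret is $O(h^{-3}+Th^{2\beta-2}+\mathcal C_T(\mathcal F)+\log(eT))$. ∎

The linear maps from a subset of $\mathbb R^d$ into $\mathcal U$ form a bounded set in a normed space of dimension at most $d$. So $\mathcal C_T\lesssim d\log(eT)$. A union over supports gives $\mathcal C_T\lesssim s\log(edT)$ for $s$-sparse maps. If $\mu-u_0$ ranges over the unit $\gamma$-Hölder ball on $[0,1]^d$, subject to $\mu\in\mathcal U$, then $\mathcal C_T\lesssim T^{d/(2\gamma+d)}$. These are the upper bounds in Table 1.

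### 4.2 Matching lower bounds

Fix any $g_0$ that satisfies the conditions defining $\mathcal G_\beta$ with $(2\sigma,L/2)$ in place of $(\sigma,L)$. One example is
$$g_0(z)=1-z,\qquad I=[\tfrac14,\tfrac34],\qquad\mathcal U=[0,\tfrac18],\qquad\sigma=\tfrac1{16},\qquad L=2.\tag{5}$$
Let $\mathcal D_{\beta,d}$ consist of the admissible models on $[0,1]^d\times I$ that satisfy the bounds of Assumption B for all partial derivatives, jointly in $(x,p)$.

**Theorem 3 (Lower bounds).** Fix $B$ and $\Lambda$, and let $T$ be large. The following hold for every policy, even one that knows $\Lambda$ and $\nu$.

1. For every $\nu$ and every known $\mu_*$, some $g_*\in\mathcal G_\beta$ gives $\mathrm{Regret}(T)\gtrsim T^{3/(2\beta+1)}$.
2. Let $g_*=g_0$ be known, and suppose that $-g_0/g_0'$ has slope at most $-\sigma$, as in (5). If $\nu$ is uniform on $d\le T$ coordinate vectors, some linear utility gives $\mathrm{Regret}(T)\gtrsim d$. If $\nu$ is uniform on $[0,1]^d$, some $\gamma$-Hölder utility gives $\mathrm{Regret}(T)\gtrsim T^{d/(2\gamma+d)}$.
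3. If $\nu$ is uniform on $[0,1]^d$, some $D_*\in\mathcal D_{\beta,d}$ gives $\mathrm{Regret}(T)\gtrsim T^{(d+3)/(2\beta+d+1)}$.

Part 2 with $s$ coordinates covers the sparse class. The next result shows that rates below $\sqrt T$ also need the continuous clock.

**Proposition 1.** Suppose instead that one customer arrives in each of $H$ fixed slots per season, with no contexts and with $I,\sigma,L$ as in (5). For every $\beta$, the minimax regret over admissible $\beta$-smooth models is $\Omega(\sqrt T)$, with a constant depending on $H$.

## 5 Broader applications beyond the single-index model

Theorem 1 does not use the structure (1).

**Corollary 1 (General classes).** Let $D_*$ belong to a known class $\mathcal D$ of admissible $\beta$-smooth models. Then $\mathsf{GLIDE}$ with $\mathrm{EW}(1,0)$ on a net of $\mathcal D$ satisfies
$$\mathrm{Regret}(T)\lesssim T^{1/\beta}\,\mathcal C_T(\mathcal D)^{1-1/\beta}.$$

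For $\mathcal D_{\beta,d}$ this bound is $T^{(d+3)/(2\beta+d+1)}$. It matches Theorem 3, so the exponents in Corollary 1 cannot be improved in general.

**Corollary 2 (Linear demand).** For admissible models $D(x,p)=x^\top\theta_1-p\,x^\top\theta_2$ with $x\in\mathbb R^d$, the same policy has $\mathrm{Regret}(T)\lesssim d\log(eT)$.

**Corollary 3 (Unknown smoothness).** Fix $d$ and $\bar\beta$. In model (1) with linear utility, a single forecaster gives $\mathrm{Regret}(T)\lesssim T^{3/(2\beta+1)}$ for all $\beta\in[2,\bar\beta]$ and all $g_*\in\mathcal G_\beta$.

## 6 Discussions

A deadline makes the seller vary prices for her own benefit. We have shown that this variation is all the exploration she needs, up to constants. Indeed, the proof of Theorem 3 charges regret only to the first customer of each season. Free experiments on all other customers would therefore not improve the exponents.

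The results have limits. They hold for fixed $B$ and $\Lambda$, and the constants in our proofs grow at least exponentially in both. Some dependence on $B$ is unavoidable, since unlimited supply has a slower rate. We do not determine the transition between the two rates. The argument also needs willingness to pay to be independent of the time to go. Finally, our forecasters enumerate nets, so we claim statistical optimality but not computational efficiency. Efficient forecasters and sharp rates for networks of resources remain open.

## References

Besbes O, Zeevi A (2009) Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* 57.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60.

Chai J, Duan Y, Fan J, Wang K (2026) Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

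den Boer AV, Zwart B (2015) Dynamic pricing and learning with finite inventories. *Oper. Res.* 63.

Fan J, Guo Y, Yu M (2024) Policy optimization using semiparametric models for dynamic pricing. *J. Amer. Statist. Assoc.* 119.

Fan Y, Han Y, Lv J, Xu X, Zhou Z (2026) Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40.

Ghosal S, Ghosh JK, van der Vaart AW (2000) Convergence rates of posterior distributions. *Ann. Statist.* 28.

Gong X, Zhang Z, Miao Z, Zhang J (2026) Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62.

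Kleinberg R, Leighton T (2003) The value of knowing a demand curve. *FOCS*.

Kolmogorov AN, Tikhomirov VM (1961) ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl.* 17.

Krishnamurthy A, Wu ZS, Syrgkanis V (2018) Semiparametric contextual bandits. *ICML*.

Robinson PM (1988) Root-N-consistent semiparametric regression. *Econometrica* 56.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Wang Y, Chen B (2025) Tight regret bounds in contextual pricing with semi-parametric demand learning. Working paper.

Wang Z, Deng S, Ye Y (2014) Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* 62.

Xu J, Wang YX (2026) Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.

Zhang T (2006) From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

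Zou J, Li Y, Zheng Z (2026) Pricing today, shaping tomorrow: Contextual dynamic pricing in purchase-driven evolving systems. arXiv:2611.00719.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

The gap $\Delta_D(c,p)$ is the integral of $|D'(q)|\,|c-\phi_D(q)|$ over $q$ between $p$ and $p_D(c)$. If $p\ne p_D(c)$, then on that interval
$$\sigma|q-p_D(c)|\le|c-\phi_D(q)|\le\delta_D(c,p)-\sigma|q-p|.$$
Integrating gives $\frac{\sigma^2}2(p-p_D(c))^2\le\Delta_D(c,p)\le\frac L{2\sigma}\delta_D(c,p)^2$.

By the envelope theorem,
$$\Delta_D(c',p)-\Delta_D(c,p)=\int_c^{c'}\big[D(p)-D(p_D(t))\big]\,dt.$$
By (2), the integrand is at most $L|p-p_D(c)|+L|c'-c|/\sigma$ in absolute value. The second claim now follows from the first. ∎

### A.2 Proof of Lemma 2

The system (3) is Lipschitz, so it has a unique solution. Let $z_n=c_{n-1}-c_n$. The slopes of $\Psi$ lie in $[-\lambda,-\sigma\lambda]$, so $\dot c_n=\lambda_n(\tau)z_n$ with $\lambda_n(\tau)\in[\sigma\lambda,\lambda]$. Thus $\dot z_n=\dot c_{n-1}-\lambda_nz_n$.

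For $n=1$ this gives $z_1\in[\bar pe^{-\lambda},\bar p]$. For $n\ge2$ we have $z_n(0)=0$, and hence
$$z_n(\tau)=\int_0^\tau\exp\Big(-\int_t^\tau\lambda_n\Big)\dot c_{n-1}(t)\,dt.$$
Both claims follow by induction on $n$. ∎

### A.3 Proof of Lemma 3

Let $V_n=c_1+\dots+c_n$ and $V_0=0$. Then $V_n(0)=0$, and $\dot V_n=\Psi_*(c_n)$ for $n\ge1$. Follow the sum of accumulated revenue and $V_{S(\tau)}(\tau)$ through a season. At stock $n\ge1$, it falls at rate $\Psi_*(c_n(\tau))$ between arrivals. At an arrival, its expected jump is
$$(p-c_n)D_*(x,p)=\psi_*(x,c_n)-\Delta_*(x,c_n,p).$$
The terms $\psi_*$ cancel the drift in expectation. So the expected revenue is $V_B(1)-\mathbb E\sum_i\Delta_*$. Posting $p_*(x,c_n(\tau))$ makes every gap zero, and hence $\mathrm{OPT}=V_B(1)$.

The event $S(\tau)=n$ requires at least $B-n$ arrivals in time $1-\tau$. This has probability at most $(\Lambda(1-\tau))^{B-n}$. The event occurs if exactly $B-n$ customers arrive and all buy. This has probability at least $e^{-\Lambda}(\sigma\Lambda(1-\tau))^{B-n}/(B-n)!$. ∎

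## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 4

Condition on earlier seasons for which $G_k$ holds. Fix $x$ and $n$, and drop the index $k$. Let $p(\tau)=P(\hat c_n(\tau))$. Let $\tau^\dagger$ be the smallest $\tau$ with $p(\tau)=\bar p$, or $1$ if there is none. By Lemma 2 and (2) for $P$, the path $p(\cdot)$ is Lipschitz and
$$\dot p(\tau)\asymp\tau^{n-1}\ \text{ a.e. on }[0,\tau^\dagger],\qquad p(\tau^\dagger)-p(0)\gtrsim1.\tag{6}$$
The function $f(\tau)=w_n(\tau)\tau^{1-n}$ is nonincreasing. Under the corresponding changes of variable,
$$w_n\,d\tau\asymp f\,d\hat c_n\ \text{ on }(0,1],\qquad w_n\,d\tau\asymp f\,dp\ \text{ on }(0,\tau^\dagger].\tag{7}$$
Let $r_D=|\phi_D-\phi_*|$. It is uniformly bounded and Lipschitz, and $r_D\lesssim|e_D|+|e_D'|$.

*Step 1: the median.* Fix $c\in[0,\bar p]$ and write $P=P(c)$. We claim that $\delta_*(c,P)\le r_D(P)$ on a set of models of mass at least $1/2$.

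- If $\phi_*(P)>c$, take the models with $p_D(c)\ge P$. They satisfy $\phi_D(P)\le c$.
- If $\phi_*(P)<c$ and $P<\bar p$, take the models with $p_D(c)\le P$. They satisfy $\phi_D(P)\ge c$.
- Otherwise $\delta_*(c,P)=0$.

Also $\delta_D(c,P)\le\delta_*(c,P)+r_D(P)$ for every $D$. Therefore
$$Z_q(c):=\delta_*(c,P)^q+\langle\delta_D(c,P)^q\rangle\lesssim\langle r_D(P)^q\rangle\qquad(q=2,3).\tag{8}$$
Next,
$$\langle\psi_D(c)\rangle-\psi_*(c)=\big\langle(P-c)e_D(P)+\Delta_D(c,P)\big\rangle-\Delta_*(c,P).$$
All gaps are at most $2$, so Lemma 1 gives
$$\ell(c)\lesssim\langle e_D(P)^2\rangle+Z_2(c).\tag{9}$$

*Step 2: the price cap.* Suppose $\tau^\dagger<1$, and let $c^\dagger=\hat c_n(\tau^\dagger)$. For $c\ge c^\dagger$ the price is $\bar p$, so each residual falls with slope one until it reaches zero. Hence
$$\int_{c^\dagger}^{\bar p}Z_2(c)\,dc\le Z_3(c^\dagger)\lesssim\langle r_D(\bar p)^3\rangle\lesssim\int_{p(0)}^{\bar p}\langle r_D(q)^2\rangle\,dq.$$
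For the last step, note that $r_D\ge r_D(\bar p)/2$ on a subinterval of $[p(0),\bar p]$ of length $\gtrsim r_D(\bar p)$. By (7) and the monotonicity of $f$,
$$\int_{\tau^\dagger}^1w_nZ_2(\hat c_n)\,d\tau\lesssim f(\tau^\dagger)\int_{p(0)}^{\bar p}\langle r_D(q)^2\rangle\,dq\lesssim\int_0^{\tau^\dagger}w_n\langle r_D(p(\tau))^2\rangle\,d\tau.$$
Whether or not the cap is reached, (8) and (9) now give
$$\int_0^1w_n\ell(\hat c_n)\,d\tau\lesssim\int_0^1w_n\langle e_D(p(\tau))^2\rangle\,d\tau+\int_0^{\tau^\dagger}w_n\langle e_D'(p(\tau))^2\rangle\,d\tau.\tag{10}$$
The probe's stock and time to go have joint density $\Lambda e^{-\Lambda\tau}\mathbb P(S(\tau)=n)\asymp w_n(\tau)$. So the first term on the right, integrated over $\nu$, is $O(\mathrm{err}_k)$.

*Step 3: from slopes to oscillations.* For a bin $J$, let $v_J(e)=\min_{t\in\mathbb R}\int_J(e(q)-t)^2dq$. For every $q\in I$ within distance $h$ of $J$, we claim that
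$$e_D'(q)^2\lesssim h^{-3}v_J(e_D)+\min\{1,[e_D]_\beta^2h^{2\beta-2}\}.\tag{11}$$
If the minimum is $1$, this follows from $|e_D'|\le L$. Otherwise let $Q$ be the Taylor polynomial of $e_D$ of degree $m$ at the center of $J$. Within distance $h$ of $J$, we have $|e_D-Q|\lesssim[e_D]_\beta h^\beta$ and $|e_D'-Q'|\lesssim[e_D]_\beta h^{\beta-1}$. Rescaling and the equivalence of norms on polynomials modulo constants give $Q'(q)^2\lesssim h^{-3}v_J(Q)$. These bounds prove (11).

Call a bin *full* if it lies in $[p(0),p(\tau^\dagger)]$. For a full bin $J$, let $\tau_J\le\tau^\dagger$ be the value of $\tau$ at which the path is at the right endpoint of $J$. By (6), for small $h_0$ there is a leftmost full bin $J_0$, and it satisfies $\tau_{J_0}^n\lesssim h$ and $\tau_{J_0}\le1/2$.

Assign a full bin $J^-$ to each bin $J$ that meets the path. If $J$ lies to the right of $J_0$, let $J^-$ be its left neighbor. Otherwise let $J^-=J_0$. Each full bin is assigned at most three times, and
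$$\int_0^{\tau^\dagger}w_n(\tau)1\{p(\tau)\in J\}\,d\tau\lesssim h\,f(\tau_{J^-}).$$
In the first case this follows from (7), because $\tau\ge\tau_{J^-}$ throughout the integral. In the second case the integral is at most $\tau_{J_0}\lesssim h\tau_{J_0}^{1-n}\lesssim hf(\tau_{J_0})$. Applying (11) with $J^-$ to the prices in $J$ gives
$$\int_0^{\tau^\dagger}w_n\langle e_D'(p(\tau))^2\rangle\,d\tau\lesssim h^{-2}\sum_{J\text{ full}}f(\tau_J)\langle v_J(e_D)\rangle+\mathrm{bias}_k.\tag{12}$$

*Step 4: the probe sees these oscillations.* Given $(x_k,n_k,a_k)=(x,n,a)$, the conditional mean of $\tilde e_D^{\,2}$ is
$$\sum_J\min_{t\in\mathbb R}\frac1a\int_0^a\big(e_D(p(\tau))-t\big)^21\{p(\tau)\in J\}\,d\tau\ \gtrsim\sum_{J\text{ full}}1\{a\ge\tau_J\}\,\tau_J^{1-n}v_J(e_D),$$
where we used (6) and $a\le1$.

Moreover, $\mathbb P(\chi_k=1,\,n_k=n,\,a_k\ge\tau)\gtrsim w_n(\tau)$ for every $\tau$. Indeed, let $\tau'=\max\{\tau,1/2\}$. It suffices that exactly $B-n$ customers arrive while the time to go exceeds $\tau'$, that they all buy, and that exactly one customer arrives later.

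Since $x_k$ is independent of $(n_k,a_k)$, it follows that
$$\mathrm{osc}_k\gtrsim\int\sum_{J\text{ full}}f(\tau_J)\langle v_J(e_D)\rangle\,\nu(dx).$$
Combine this with (10) and (12). ∎

### B.2 Proof of Lemma 5

Let $U_{k,n}(\tau)=\hat\Psi_k(\hat c_{k,n}(\tau))-\Psi_*(c_n(\tau))$, so that $U_{k,0}=0$. Fix $n\ge1$ and $\tau$, and write $c=c_n(\tau)$, which is deterministic. On $G_k$,
$$|U_{k,n}(\tau)|\le2\Lambda|\hat c_{k,n}(\tau)-c|+|\hat\Psi_k(c)-\Psi_*(c)|.$$

Given the seasons before $l$, the sum of $\psi_l(x,c)$ over the arrivals of season $l$ is compound Poisson, with variance at most $\Lambda$. Therefore
$$\hat\Psi_k(c)-\Psi_*(c)=M_k+\frac1{k-1}\sum_{l<k}b_l,\qquad b_l=\Lambda\int(\psi_l-\psi_*)(x,c)\,\nu(dx),$$
where $M_k$ is an average of martingale differences and $\mathbb EM_k^2\le\Lambda/(k-1)$.

Both $\psi_l$ and $\psi_*$ are $1$-Lipschitz in the cost, so
$$b_l^2\lesssim1_{G_l^c}+1_{G_l}\Big[\int\ell_l(x,\hat c_{l,n}(\tau))\,\nu(dx)+(\hat c_{l,n}(\tau)-c)^2\Big].$$
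Hardy's inequality states that $\sum_k(k^{-1}\sum_{l\le k}b_l)^2\le4\sum_lb_l^2$. It gives
$$\sum_k\mathbb E\big[1_{G_k}U_{k,n}(\tau)^2\big]\lesssim E_n(\tau)+F_n(\tau)+\log(eT).$$

By (3), $\hat c_{k,n}(\tau)-c_n(\tau)=\int_0^\tau(U_{k,n}-U_{k,n-1})$. Set $E_0=F_0=0$. The Cauchy–Schwarz and Grönwall inequalities yield
$$E_n(\tau)\lesssim\int_0^\tau(F_n+F_{n-1}+E_{n-1})+\log(eT).$$
Multiply by $w_n$ and integrate. Since $\int_t^1w_n\le w_{n-1}(t)\le w_n(t)$, we obtain
$$\int_0^1w_nE_n\lesssim\int_0^1(w_nF_n+w_{n-1}F_{n-1}+w_{n-1}E_{n-1})+\log(eT).$$
Induction on $n$ completes the proof. ∎

## Appendix C. Proofs for Sections 4.1 and 5

### C.1 Proof of Lemma 6

The loss of an expert is $\chi_k$ times the bracket in the update rule. Let $X_k(i)$ be the loss of expert $i$ minus the loss that $D_*$ would receive.

We have $|X_k(i)|\le5$ and $\mathbb E_kX_k(i)=R_k(i)$. For the uncentered term this is the usual identity for square loss. For the centered term, write
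$$(y-\tilde D)^2-(y-\tilde D_*)^2=\tilde e^{\,2}+2\tilde e\,(\tilde D_*-y).$$
After averaging over the purchase, $\tilde D_*-y$ becomes a function of $(x_k,n_k,a_k,J_k)$. Given these variables, $\tilde e$ has mean zero, so the cross term vanishes.

The two differences of squares are at most $2|e|$ and $4|\tilde e|$ in absolute value. Hence $\mathbb E_kX_k(i)^2\le32R_k(i)$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ now gives
$$\mathbb E_k\exp\big(-X_k(i)/64\big)\le1-R_k(i)/128,\qquad\mathbb E_k\exp\big(X_k(i)/64\big)\le1+R_k(i).\tag{13}$$
Telescoping the normalizing constants of the weights shows that
$$\log\pi_1(i_0)-\frac1{64}\sum_kX_k(i_0)\le\sum_k\log\sum_i\pi_k(i)\exp\big(-X_k(i)/64\big).$$
Take expectations, and use $\log u\le u-1$ and (13). ∎

### C.2 Proofs of Corollaries 1 and 2

Use a uniform prior on a net that attains $\mathcal C=\mathcal C_T(\mathcal D)$ up to an additive $1$. Lemma 6 gives $\sum_k\mathbb E\,\mathrm{err}_k\lesssim\mathcal C$. This policy does not depend on $h$, so Theorem 1 holds for every bin length $h\le h_0$ and gives
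$$\mathrm{Regret}(T)\lesssim h^{-2}\mathcal C+Th^{2\beta-2}+\log(eT).$$
Since $1\le\mathcal C\le T+1$, we may take $h\asymp(\mathcal C/T)^{1/(2\beta)}$. This proves Corollary 1.

For linear demand, $[e_D]_2=0$ and $\mathcal C\lesssim d\log(eT)$. The bias term vanishes, and $h\asymp h_0$ proves Corollary 2. ∎

### C.3 Proof of Corollary 3

We may assume that $T$ is large. Since $|I|\le1$, the classes $\mathcal G_\beta$ shrink as $\beta$ grows. Let $\beta_i=2+i/\log T$ range over $[2,\bar\beta]$, and put $t_i=T^{1/(2\beta_i+1)}$. The models (1) with linear utility and tail in $\mathcal G_{\beta_i}$ have a net of radius $\sqrt{t_i/T}$ and log-size $O(t_i)$.

Discard empty nets, and run $\mathrm{EW}(1,0)$ on the disjoint union of the others. The prior picks $i$ with probability proportional to $\exp(-t_i)$, and then picks a uniform element of the $i$th net.

Let $\beta_j$ be the largest grid value not exceeding $\beta$, and put $t=t_j\asymp T^{1/(2\beta+1)}$. Some expert $D_\circ$ has $\|D_\circ-D_*\|_\infty^2\le t/T$ and $\pi_1(D_\circ)\ge\exp(-Ct)$. Lemma 6 gives $\sum_k\mathbb E\,\mathrm{err}_k\lesssim t$.

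For a constant $K\ge1$, let $\mathcal R$ be the union of the nets with $t_i>Kt$. Then $\pi_k(\mathcal R)\le Y_1Y_2$, where
$$Y_1=\sum_{D\in\mathcal R}\frac{\pi_1(D)}{\pi_1(D_\circ)}\exp\Big(-\sum_{l<k}\frac{X_l(D)}{64}\Big),\qquad Y_2=\exp\Big(\sum_{l<k}\frac{X_l(D_\circ)}{64}\Big).$$
By (13), $\mathbb EY_1\le\exp((C'-K)t)$ and $\mathbb EY_2\le\exp(t)$, with $C'$ independent of $K$. For $K=C'+3$, the Cauchy–Schwarz inequality gives
$$\mathbb E\pi_k(\mathcal R)\le\mathbb E\sqrt{Y_1Y_2}\le\exp(-t)\lesssim1/T.$$

Let $\beta_i$ be the smallest grid value with $t_i\le Kt$, so that $t_i\in[t,Kt]$. Both $D_*$ and every expert outside $\mathcal R$ are $\beta_i$-smooth. Apply Theorem 1 with $\beta_i$ and $h\asymp1/t_i$. The regret is $O(t_i^2t+Tt_i^{2-2\beta_i}+\log T)=O(t^3)$. ∎

## Appendix D. Proofs for the lower bounds in Section 4.2

### D.1 Main lower-bound reduction

For $\omega\in\{\pm1\}^M$, let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Let $C_0=2\Lambda e^{2\Lambda}$, and fix $0<\tau_0\le\min\{1,\sigma/\Lambda\}$. Given a baseline model $D_0$, write $p^0(x,\tau)$ for its optimal price at full stock.

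**Lemma 7.** Let $D_0$ and all $D_\omega$ be admissible, with $\|D_\omega-D_0\|_\infty\le\epsilon$ and $T\epsilon^2\le\sigma^2M/(8\Lambda)$. Suppose that:

1. $D_\omega=D_{\omega^j}$ outside $A_j$, for disjoint sets $A_j$ of pairs $(x,p)$;
2. there are disjoint sets $K_j$ of pairs $(x,\tau)$ with $\tau\le\tau_0$, each of $(\nu\otimes\mathrm{Leb})$-measure at least $\alpha/M$, on which
$$\omega_j(\phi_{D_0}-\phi_{D_\omega})(x,p^0(x,\tau))\ge\delta\ge2C_0\tau_0\epsilon.$$

Then every policy has $\mathrm{Regret}(T)\gtrsim\alpha T\delta^2$ under some $D_\omega$.

*Proof.* The functions $\Psi$ of $D_\omega$ and $D_0$ differ by at most $\Lambda\epsilon$ on $[0,1]$. Grönwall's inequality applied to (3) gives $|c_B^\omega(\tau)-c_B^0(\tau)|\le C_0\tau\epsilon$.

For $\tau\le\tau_0$, all bid prices are at most $\Lambda\tau\le\sigma$. So the optimal prices $p^0$ and $p^\omega$ solve $\phi=c_B$ in their respective models. On $K_j$ we therefore have
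$$\omega_j\big(\phi_{D_\omega}(p^\omega)-\phi_{D_\omega}(p^0)\big)\ge\delta/2,\qquad\text{and hence}\qquad\omega_j(p^\omega-p^0)\ge\kappa_0\delta/2.$$

Let $Q_\omega$ be the law of the transcript, including the policy's random seed. By the chain rule, $\mathrm{KL}(Q_\omega,Q_{\omega^j})$ is at most $4\epsilon^2/\sigma^2$ times the expected number of offers in $A_j$. These expected numbers sum over $j$ to at most $\Lambda T$. By the Pinsker and Jensen inequalities, the average over $j$ of $\mathrm{TV}(Q_\omega,Q_{\omega^j})$ is at most $1/2$.

Let $q_k(x,\tau)$ be the price that the policy would post if the first customer of season $k$ arrived at $(x,\tau)$. It is a function of the seed and the earlier seasons. For $(x,\tau)\in K_j$, considering the event $\{q_k\ge p^0\}$ gives
$$\mathbb E_\omega(q_k-p^\omega)^2+\mathbb E_{\omega^j}(q_k-p^{\omega^j})^2\gtrsim\delta^2\big(1-\mathrm{TV}(Q_\omega,Q_{\omega^j})\big).$$
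The first customer has density at least $\Lambda e^{-\Lambda}$ with respect to $\nu\otimes\mathrm{Leb}$. Integrate over $K_j$, sum over $j$ and $k$, and average over $\omega$. Lemmas 1 and 3 turn the result into the claimed regret bound. ∎

### D.2 Proof of Theorem 3

Below, $\kappa>0$ is a sufficiently small constant.

*Part 1.* Let $D_0=g_0(p-\mu_*(x))$ and $\tau_0=\min\{1,\sigma/\Lambda\}$. Put $z(x,\tau)=p^0(x,\tau)-\mu_*(x)$. By Lemma 2 and (2), $z(x,\cdot)$ is Lipschitz on $[0,\tau_0]$ and covers an interval of length at least some $l\asymp1$.

Split $I-\mathcal U$ into $O(1)$ equal intervals of length at most $l/2$. Each path covers one of them. So a single such interval $Y$ is covered for a set of contexts of $\nu$-measure $\gtrsim1$.

Let $h=T^{-1/(2\beta+1)}$, and place $M\asymp1/h$ disjoint intervals of length $h$ in $Y$, with centers $z_j$. Take a smooth $\varphi$ supported in $(-1/2,1/2)$, with $\varphi'\ge1$ on $[-1/4,1/4]$. Set
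$$g_\omega(z)=g_0(z)+\kappa h^\beta\sum_j\omega_j\,\varphi\Big(\frac{z-z_j}h\Big),\qquad D_\omega(x,p)=g_\omega(p-\mu_*(x)).$$
The perturbation has $C^2$ norm and $\beta$-Hölder norm $O(\kappa)$. In particular, $\phi$ and $\phi'=2-DD''/(D')^2$ change by $O(\kappa)$ almost everywhere. Hence $g_\omega\in\mathcal G_\beta$.

Take $\epsilon\asymp\kappa h^\beta$, so that $T\epsilon^2\lesssim\kappa^2M$. Let
$$A_j=\{|p-\mu_*(x)-z_j|<h/2\},\qquad K_j=\{\tau\le\tau_0,\ |z(x,\tau)-z_j|\le h/4\}.$$
Because the paths are Lipschitz, each $K_j$ has measure $\gtrsim h$. Finally,
$$\phi_{D_0}-\phi_{D_\omega}=\frac{D_0(D_\omega'-D_0')}{D_0'D_\omega'}-\frac{D_\omega-D_0}{D_\omega'}.\tag{14}$$
At $p^0$ on $K_j$, the first term has sign $\omega_j$ and size at least $\sigma\kappa h^{\beta-1}/L^2$. The second term is $O(\kappa h^\beta)$. For large $T$, Lemma 7 applies with $\delta\asymp\kappa h^{\beta-1}$. It gives regret $\gtrsim Th^{2\beta-2}=T^{3/(2\beta+1)}$.

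*Part 2.* Choose functions $b_1,\dots,b_M$ with values in $[0,1]$, disjoint supports, and $\nu(b_j\ge1/2)\gtrsim1/M$. For linear utility, take the $M=d$ coordinate functions. For Hölder utility, take rescaled smooth bumps on $M\asymp T^{d/(2\gamma+d)}$ congruent cubes.

With $r=\kappa\sqrt{M/T}$, the utilities $\mu_\omega=u_0+r\sum_j\omega_jb_j$ belong to the respective class. Let $D_\omega=g_0(p-\mu_\omega(x))$ and $D_0=g_0(p-u_0)$. The slope condition gives $\omega_j(\phi_{D_0}-\phi_{D_\omega})\ge\sigma rb_j(x)$ wherever $b_j(x)>0$.

Apply Lemma 7 with $\epsilon=Lr$, $\delta=\sigma r/2$, a small constant $\tau_0$, and
$$A_j=\{b_j>0\}\times I,\qquad K_j=\{b_j\ge1/2\}\times[0,\tau_0].$$
The regret is $\gtrsim Tr^2\asymp M$.

*Part 3.* Let $D_0=g_0(p-u_0)$, and let $\tau_0$ be as in Part 1. The path $p^0(\tau)$ does not depend on $x$, and on $[0,\tau_0]$ it covers an interval $Y$ of length $\asymp1$. Let $h=T^{-1/(2\beta+d+1)}$. Place $M\asymp h^{-d-1}$ disjoint cubes $A_j$ of side $h$ in $[0,1]^d\times Y$, with centers $(x^j,z_j)$. Set
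$$D_\omega=D_0+\kappa h^\beta\sum_j\omega_j\,\varphi_0\Big(\frac{x-x^j}h\Big)\varphi\Big(\frac{p-z_j}h\Big),$$
where $\varphi_0$ is smooth, is supported in $(-1/2,1/2)^d$, and equals $1$ on $[-1/4,1/4]^d$.

As in Part 1, $D_\omega\in\mathcal D_{\beta,d}$, and $\epsilon\asymp\kappa h^\beta$ satisfies $T\epsilon^2\lesssim\kappa^2M$. Let $K_j$ be the set where $\tau\le\tau_0$ and $(x,p^0(\tau))$ is within sup-distance $h/4$ of $(x^j,z_j)$. It has measure $\gtrsim1/M$. By (14), Lemma 7 applies with $\delta\asymp\kappa h^{\beta-1}$. It gives regret $\gtrsim Th^{2\beta-2}=T^{(d+3)/(2\beta+d+1)}$. ∎

### D.3 Proof of Proposition 1

Constants may depend on $H$. With slots, (3) becomes the recursion $c_n\leftarrow c_n+\psi_D(c_n)-\psi_D(c_{n-1})$, which keeps $0\le c_B\le\dots\le c_1\le\bar p$. The regret identity of Lemma 3 holds by telescoping.

Under $D_0(p)=1-p$, the optimal prices form a finite set $\mathcal P$ that contains the last-slot price $1/2$. Take a polynomial $b$ that vanishes on $\mathcal P$ and has $b'(1/2)=1$. Let $D_\pm=D_0\pm\epsilon b$ with $\epsilon=\kappa T^{-1/4}$. For small $\kappa$, both models are admissible and $\beta$-smooth.

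Virtual values and bid prices move by $O(\epsilon)$, and hence so do the optimal prices. By Lemma 1, a posted price $p$ with gap $\Delta$ under $D_+$ satisfies $b(p)^2\lesssim\Delta+\epsilon^2$. The chain rule then gives
$$\mathrm{KL}(Q_+,Q_-)\lesssim\epsilon^2\big(\mathrm{Regret}_+(T)+T\epsilon^2\big).$$
If $\mathrm{Regret}_+(T)>\sqrt T$, we are done. Otherwise $\mathrm{TV}(Q_+,Q_-)\le1/2$ for small $\kappa$.

By (14), the two last-slot optimal prices differ by $\gtrsim\epsilon$. In each season, nobody buys before the last slot with probability at least $\sigma^H$. Apply the two-point bound from Lemma 7 to the price that would be posted in that event. Summing over seasons gives $\mathrm{Regret}_+(T)+\mathrm{Regret}_-(T)\gtrsim T\epsilon^2\asymp\sqrt T$. ∎
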